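# The Exact Mixing Rates of a Reference Measure That Guarantee Universal Estimation and On-Line Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Histogram weighting estimates the density of a stationary ergodic source with respect to a known reference measure η. We ask how dependent a stationary real-valued reference may be, if one estimator is to have vanishing redundancy per symbol for all ergodic sources of finite Kullback–Leibler rate from η. Suppose that the α-mixing (or β-mixing) coefficients of η at lags $g\ge2$ are at most $2^{-r(g)}$, with $r$ positive and nondecreasing. We prove that this bound guarantees an almost surely universal estimator if and only if $\sum_g1/r(g)<\infty$. It guarantees an estimator universal in mean if and only if it forces η to be finitely dependent. The first condition is also exact for time-averaged prediction in total variation. In the positive cases, histogram weighting works with any generating sequence of partitions. The lower bounds apply to all estimators.

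## I. Introduction

Estimating the law of a data sequence and compressing it are closely related tasks. On a finite alphabet, a single code is asymptotically optimal for every stationary ergodic source. Ryabko [2] carried this over to continuous data by quantizing at many resolutions and mixing the resulting estimates.

Suzuki [1] formulated the method for a general reference measure η, which need not be a product measure. He stated that the redundancy per symbol vanishes, almost surely and in mean, provided that the divergence rates of the quantized sources converge to that of the source. He returned to this proviso for i.i.d. data in [4]. Dębowski [5] proved that it is automatic for an i.i.d. reference and a source of finite rate.

Dependent references cover sources that product references cannot.

**Example 1.** Let $X_t=\max(U_{t-1},U_t)$, with $U_t$ independent and uniform on $[0,1]$. The marginal has no atoms, but $X_1=X_2$ with probability $1/3$. Hence $(X_1,X_2)$ has no density with respect to any product measure. The law of this process can itself serve as a reference for data with ties.

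Two questions arise for such references:

1. When can the proviso be dropped?
2. When it cannot, does some other estimator succeed?

We answer both in terms of mixing rates. Processes are two-sided, stationary and real-valued, and logarithms are to base two. Write $\mu^n$ for the law of $(X_1,\dots,X_n)$ and $f_n=d\mu^n/d\eta^n$. Let $\mathcal E(\eta)$ be the class of ergodic μ for which
$$D(\mu\|\eta):=\lim_{n\to\infty}\frac1nD(\mu^n\|\eta^n)$$
exists and is finite.

An *estimator* is any sequence of measures $\nu^n$ on $\mathbb R^n$ of mass at most one. Let $h_n$ be the density of the part of $\nu^n$ that is absolutely continuous with respect to $\eta^n$. We call ν

- *almost surely universal* if $\frac1n\log(f_n/h_n)\to0$ μ-a.s. for every $\mu\in\mathcal E(\eta)$;
- *universal in mean* if $\frac1nD(\mu^n\|\nu^n)\to0$ for every $\mu\in\mathcal E(\eta)$.

Compare the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge g}$ with the product of its marginals. Their largest difference on rectangles is $\alpha(g)$, and their largest difference on all events is $\beta(g)\ge\alpha(g)$. For nondecreasing $r:\mathbb N\to(0,\infty]$, let $\mathcal M(r)$ be the set of stationary probability laws with $\alpha(g)\le2^{-r(g)}$ for all $g\ge2$. Theorems 1–4 give the following.

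| Every $\eta\in\mathcal M(r)$ has | if and only if |
|---|---|
| an almost surely universal estimator | $\sum_g1/r(g)<\infty$ |
| a predictor whose time-averaged total variation error vanishes on $\mathcal E(\eta)$ | $\sum_g1/r(g)<\infty$ |
| an estimator universal in mean | $r(g)=\infty$ for some $g$ |

The table is unchanged if α is replaced by β. When the series diverges, the failure is complete: on almost every source of our family, any given estimator has asymptotically at least the redundancy per symbol of η itself.

The impossibility theorems of [9], [10], [15] do not assume a finite divergence rate from a known probability measure. Barron [6] and Orey [7] proved convergence of $\frac1n\log f_n$ for Markov references, and [7] also treats some non-Markov ones. Kieffer [8] showed that this convergence can fail in general. In our almost sure lower bound it does hold, and estimation is still impossible.

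Section II explains the device behind the lower bounds, and Section III recalls known results. Section IV proves the positive theorems and Section V the negative one. Section VI gives examples, Section VII treats prediction, and Section VIII lists remaining questions. The Appendix constructs an auxiliary binary process.

## II. The Idea: Hidden Parity Checks

Let $(S_s)$ be a stationary binary process with law ξ, and let $L\ge1$. Independently for each $s$, split $S_s$ into $L+1$ bits that are uniform subject to having sum $S_s$ modulo two, as in additive secret sharing. Emit one of these bits at each of the times $s-L,\dots,s$. We call the resulting $\{0,1\}^{L+1}$-valued process $Y$ a *stream* with *checks* $S$ and *lag* $L$.

**Lemma 1.** With respect to fair bits, $(Y_1,\dots,Y_n)$ has density $1$ if $n\le L$, and density $2^{n-L}\xi^{n-L}(S_{L+1},\dots,S_n)$ otherwise. Moreover, $\beta_Y(g)\le\beta_\xi(g)$ for $g\ge2$.

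*Proof.* A proper subset of the bits of one check consists of fair bits, independent of $S$ and of the bits of other checks. The checks completely visible in $[1,n]$ are those with $L<s\le n$. This gives the density.

If $g\ge2$, every check with $1\le s<g+L$ emits a bit during $[1,g-1]$. Given $S$, the sequences $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge g}$ are therefore independent, with laws depending only on $(S_s)_{s\le0}$ and $(S_s)_{s\ge g+L}$, respectively. ∎

Let the reference contain a very large number of independent streams, and let the source set the checks of one unknown stream to zero. There are three periods.

1. Before time $L$, the change is invisible.
2. Next, it adds a constant amount of divergence per symbol. No estimator can exploit it, because many other streams have shown only zero checks by chance.
3. Finally, if long zero runs have subexponential probability under ξ, its contribution to the divergence rate disappears.

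The third period makes room for a new hidden stream. Repeating the construction keeps the rate finite, while at each time almost all of it comes from streams that cannot yet be located. The mixing rate decides whether the third period is possible.

## III. Independent Reference Measures

Let $A_0,A_1,\dots$ be finite Borel partitions of $\mathbb R$, each refining the previous one, which together generate the Borel sets. Let $P_i^n$ and $\eta_i^n$ be the laws of the sample quantized by $A_i$, under μ and η.

**Proposition 1** (Ryabko [3]; see [5, Theorem 2]). For each finite alphabet there is a process law $Q$, positive on all words, such that for every stationary ergodic $P$ we have $\frac1n\log(P^n/Q^n)\to0$ $P$-a.s. and $\frac1nD(P^n\|Q^n)\to0$.

Take such a law $Q_i$ for each $A_i$, and positive weights $\omega_i$ with sum one. The *histogram weighting* estimator $\nu_*$ of [1], [2] has $\eta^n$-density
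$$h_n^*=\sum_i\omega_i\,Q_i^n/\eta_i^n,$$
where each ratio is evaluated at the quantized sample.

**Proposition 2** (Dębowski [5, Theorem 5]). If η is i.i.d., then $\nu_*$ is universal almost surely and in mean.

The next fact holds for every η.

**Lemma 2** (Barron's inequality; see [5]). If $u_n\ge0$ and $\int u_n\,d\eta^n\le1$, then $E_\mu[u_n/f_n]\le1$. Hence, μ-a.s., $u_n\le n^2f_n$ for all large $n$.

We also use standard properties of β [16]. It is the supremum of its values over finite windows, it does not increase under coordinatewise maps, and it is subadditive over countably many independent processes. If $\beta(g)\to0$, the process is ergodic. Finally, by the triangle inequality, a joint law within total variation distance τ of some product probability is within $3\tau$ of the product of its own marginals.

## IV. Nonparametric Estimation for Dependent Reference Measures

The following lemma deletes gaps at all dyadic scales. Arguments of this kind appear in Merlevède, Peligrad and Rio [12], and in Bryc and Dembo [11], who proved a large deviation principle under $\alpha(g)\ll\exp(-g(\log g)^{1+\delta})$.

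Call integer intervals $I_1<\dots<I_q$ *admissible* for $(N,\epsilon)$ if all have length at least $N$, and $\min I_{s+1}-\max I_s\ge\epsilon|I_s|$ for $s<q$. Subfamilies of admissible families are admissible.

**Lemma 3.** Let $\eta\in\mathcal M(r)$ with $\sum1/r(g)<\infty$. Given $c>0$ and $0<\epsilon<1$, the following holds for all large $N$ and all $n$. If $I_1,\dots,I_q\subset[1,n]$ are admissible, and each event $B_s$ depends on $(X_t)_{t\in I_s}$ and has $\eta(B_s)\le2^{-c|I_s|}$, then
$$\eta\Big(\bigcap_sB_s\Big)\le2^{\epsilon n-c\Sigma},\qquad \Sigma:=\sum_s|I_s|.$$

*Proof.* Let $g_j$ be the least $g\ge2$ with $r(g)\ge c2^j$. Since $g_j\le2+\#\{g:r(g)<c2^j\}$,
$$\sum_{j\ge0}g_j2^{-j}\le4+2c\sum_g1/r(g)<\infty.\tag{1}$$
Put $e_j=0$ if $2^j<N$, and $e_j=2e_{j-1}+4cg_j/\epsilon+2$ otherwise. We prove by induction the bound $2^{e_j-c\Sigma}$ for families inside a window of length $2^j$. If $2^j<N$, the family is empty.

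Otherwise, divide the family into three groups: the intervals in the left half, the at most one interval meeting both halves, and the intervals in the right half. Let $v$ be the first site covered by the last two groups, and $v'$ the first site covered by the third. Delete the intervals ending in $(v-g_j,v)$ or $(v'-g_j,v')$, omitting a step if the site does not exist.

By admissibility, each deleted interval is shorter than $g_j/\epsilon$. The total length deleted is thus at most $2(g_j+g_j/\epsilon)\le4g_j/\epsilon$. What remains of the three groups is separated by lags of at least $g_j$. Hence
$$\eta\Big(\bigcap_sB_s\Big)\le2^{2e_{j-1}-c(\Sigma-4g_j/\epsilon)}+2\alpha(g_j)\le2^{e_j-c\Sigma},$$
because $\alpha(g_j)\le2^{-c2^j}\le2^{-c\Sigma}$.

By (1), for large $N$ we have
$$e_j2^{-j}\le\sum_{l:\,2^l\ge N}(4cg_l/\epsilon+2)2^{-l}\le\epsilon/2.$$
Take $j$ with $n\le2^j<2n$. ∎

**Theorem 1.** Let $\eta\in\mathcal M(r)$ with $\sum1/r(g)<\infty$. For every ergodic μ with $\mu^n\ll\eta^n$ for all $n$, there is a constant $D_*\in[0,\infty]$ such that
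$$\lim_n\frac1n\log f_n=\lim_n\frac1n\log h_n^*=D_*\qquad\mu\text{-a.s.}$$
If $\mu\in\mathcal E(\eta)$, then $D_*\le D(\mu\|\eta)$. In particular, $\nu_*$ is almost surely universal.

*Proof.* Let $Z=\limsup\frac1n\log f_n$. Lemma 2 with $u_n=1$ gives $Z\ge0$. With $u_n=f_{n-1}(x_2,\dots,x_n)$, it shows that $Z$ does not increase under the shift. By stationarity and ergodicity, $Z$ is a.s. a constant $D_*$. Lemma 2 also gives $h_n^*\le n^2f_n$ eventually. Both limits will therefore follow from
$$\liminf\frac1n\log h_n^*\ge D_*\quad\text{a.s.}\tag{2}$$

By Proposition 1, for every $i$ the left side is at least $\liminf\frac1n\log(P_i^n/\eta_i^n)$. This is nonnegative by Lemma 2 for the quantized process, which settles the case $D_*=0$.

Otherwise we use the packing method of Ornstein and Weiss [13]. Fix $0<c<D_*$ and $0<\epsilon<1/2$. A family of disjoint intervals of length at least $N$ in $[1,n]$ is determined by its at most $2n/N$ endpoints. Choose $N$ so large that there are at most $2^{\epsilon n}$ such families and Lemma 3 applies.

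The sets $B_m=\{f_m>2^{cm}\}$ occur infinitely often μ-a.s. For some $N'$, therefore,
$$\eta(B_m)<2^{-cm}\ \ (N\le m\le N'),\qquad\mu\Big(\bigcup_{m=N}^{N'}B_m\Big)>1-\epsilon.$$
Approximating in the measures $\mu^m+\eta^m$, replace these sets by unions of cells of $A_i^m$, for one common $i$, keeping all the strict inequalities.

Call $t$ *good* if $(X_t,\dots,X_{t+m-1})\in B_m$ for some $m\in[N,N']$. By the ergodic theorem, a.s. fewer than $\epsilon n$ times in $[1,n]$ are bad, for all large $n$. Scan from $t=1$ until $t>n-N'$. At a bad time, advance by one. At a good time, select a corresponding interval $[t,t+m-1]$ and advance by $m+\lfloor\epsilon m\rfloor$. The selected family is admissible, and its total length satisfies $(1+\epsilon)\Sigma+\epsilon n\ge n-N'$. Thus $\Sigma\ge(1-2\epsilon)n$ for large $n$.

Let $C_n$ be the event that some admissible family in $[1,n]$, with lengths in $[N,N']$ and $\Sigma\ge(1-2\epsilon)n$, has all its blocks in the corresponding sets $B_m$. This event depends only on the quantized sample, and μ-a.s. it holds eventually. Lemma 3 and the union bound give
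$$\eta(C_n)\le2^{-c'n},\qquad c'=c(1-2\epsilon)-2\epsilon.$$
Lemma 2 for the quantized process, with $u_n=2^{c'n}1_{C_n}$, yields $\liminf\frac1n\log(P_i^n/\eta_i^n)\ge c'$. Letting $\epsilon\downarrow0$ and then $c\uparrow D_*$ proves (2).

Finally, $E_\mu(\log f_n)^-\le\log e$, so Fatou's lemma gives $D_*\le D(\mu\|\eta)$. ∎

The next theorem is Dębowski's exchange of suprema, with gaps inserted.

**Theorem 2.** Suppose that $\alpha_\eta(m)=0$ for some $m$. Then $D(\mu\|\eta)$ exists in $[0,\infty]$ for every stationary μ, and $\nu_*$ is universal in mean.

*Proof.* Put $D_n=D(\mu^n\|\eta^n)$ and $D_{n,i}=D(P_i^n\|\eta_i^n)$. Blocks separated by $m$ sites are independent under η, so $D_{n+m+n'}\ge D_n+D_{n'}$. Since $D_n$ is nondecreasing, $\lim D_n/n=\sup_nD_n/(n+m)$. The same holds for $D_{n,i}$.

Divergence is continuous along generating partitions [18], so $D_{n,i}\uparrow D_n$. Exchanging the suprema gives $\sup_i\lim_nD_{n,i}/n=D(\mu\|\eta)$, which is the proviso of [1]. For $\mu\in\mathcal E(\eta)$, we conclude from Proposition 1 and
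$$0\le D(\mu^n\|\nu_*^n)\le-\log\omega_i+D(P_i^n\|Q_i^n)+D_n-D_{n,i}.\tag{3}$$
∎

## V. Lower Bounds for Arbitrary Estimators

**Theorem 3.** Let $r$ be positive, finite and nondecreasing, and let $d>0$ and $0<\epsilon\le1$. There are a reference η and stationary ergodic sources $\mu_\theta$, indexed by a probability space, with the following properties.

1. All these processes have uniform marginals on $[0,1]$, finite-dimensional densities that are dyadic step functions, and $\beta(g)\le2^{-r(g)}$ for $g\ge2$.
2. The rate $D(\mu_\theta\|\eta)$ exists and lies in $[d,d+\epsilon]$.
3. For every estimator ν and almost every θ,
$$\liminf_n\frac1nD(\mu_\theta^n\|\nu^n)\ge d.$$

If $\sum1/r(g)=\infty$, we can arrange in addition:

4. We have $D(\mu_\theta\|\eta)=d$, and $\frac1n\log f_n\to d$ $\mu_\theta$-a.s. For every estimator and almost every θ,
$$\liminf_n\frac1n\log\frac{f_n}{h_n}\ge d\qquad\mu_\theta\text{-a.s.}$$

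In this section and the Appendix we assume $r(g)\ge g$. This loses nothing: replacing $r(g)$ by $\max(r(g),g)$ strengthens the mixing bound and, by Cauchy condensation, preserves divergence of the series.

We first prepare the laws of the checks. The following tool is proved in the Appendix.

**Lemma 4.** Suppose $\sum1/r(g)=\infty$. For $\rho,\delta>0$ and $T\in\mathbb N$, there is a stationary binary law ξ such that

- $\beta_\xi(g)\le\delta2^{-r(g)}$ for $g\ge2$;
- any $T$ consecutive symbols are independent, each being zero with probability $2^{-\rho}$;
- $\xi(0^n)\ge2^{-2\rho n}$ for all $n$, and $\frac1n\log\xi(0^n)\to0$.

**Lemma 5.** Let $r$ be finite. For $\rho,\delta>0$ and $T\in\mathbb N$, there are stationary binary laws σ, ξ and an integer $M$ such that, with $a(n)=D(\sigma^n\|\xi^n)$:

- (a) $\beta_\sigma(g)+M\beta_\xi(g)\le\delta2^{-r(g)}$ for $g\ge2$;
- (b) $\sigma^n\le\delta M\xi^n$ and $|a(n)-\rho n|\le\delta n$ for $1\le n\le T$;
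- (c) $a(n)\le2\rho n$ for all $n$, and $a(n)/n$ has a limit $\bar a\le\delta$.

If $\sum1/r(g)=\infty$, we may take σ to be the all-zero sequence and ξ as in Lemma 4, and then $\bar a=0$.

*Proof.* In the divergent case, put $M=\lceil2^{\rho T}/\delta\rceil$ and apply Lemma 4 with $\delta/M$. Here $a(n)=-\log\xi(0^n)$, and all the claims follow.

In general we use rare bursts. Fix an integer $N>4\rho T/\delta$. Let $U_t$ and $V_t$ be independent bits with means $p$ and $q$. Put $S_t=0$ exactly when $U_t=1$ or $V_s=1$ for some $s\in(t-N,t]$, and call this law $\pi(p,q)$.

It has $\beta(g)=0$ for $g\ge N$. It also has $\beta(g)\le3Nq$ for all $g\ge1$, since ignoring the $V_s$ with $s\le0$ changes the future with probability at most $Nq$. Set
$$\sigma=\pi\Big(0,\frac{\rho}{RN}\Big),\qquad\xi=\pi\big(2^{-R},2^{-2RT}\big),\qquad M=\lceil2^{RT+1}/\delta\rceil.$$
We check the claims as $R\to\infty$.

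The left side of (a) tends to zero for each $g$ and vanishes for $g\ge N$. Since $r$ is finite, (a) holds for large $R$.

A word $w$ of length $n\le T$ with $z$ zeros has $\xi^n(w)=2^{-Rz}(1+o(1))$, because a burst meets the window with probability $o(2^{-RT})$. Under σ, the entropy of the word tends to zero and $R\,E_\sigma z\to\rho n$. This proves (b).

For a word of any length $n$,
$$\xi^n(w)\ge2^{-Rz}(1-2^{-R})^n(1-2^{-2RT})^{n+N},$$
and $E_\sigma z\le\rho n/R$. Hence $a(n)\le(\rho+o(1))n$, uniformly in $n$. The limit $\bar a$ exists by Theorem 2. Finally, σ and ξ are images of independent bits under the same map. Data processing gives
$$\bar a\le\frac{\rho}{RN}\cdot2RT+o(1)<\delta.\qquad∎$$

*Proof of Theorem 3.*

*Construction.* Put $\rho_j=d\log(1+1/j)$ and $\delta_j=\epsilon2^{-j}$ for $j\ge1$. Then
$$\sum_{j=k}^{2k-1}\rho_j=d\qquad\text{for every }k.\tag{4}$$
Stage $j$ will use the lag $L_j=t_{\lfloor j/2\rfloor}$ and the objects $\sigma_j,\xi_j,M_j,a_j,\bar a_j$ given by Lemma 5 for $(\rho_j,\delta_j,t_{j+1})$. In the divergent case we use the special choice in that lemma. Set $a_j(n)=0$ for $n\le0$.

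The times $t_k$ are chosen recursively, starting from $t_0=1$ and $t_1=2$. For $k\ge2$, the stages $j\le k-2$ are already determined. Choose an integer $t_k\ge kt_{k-1}$ such that
$$\sum_{j\le k-2}\Big|\frac{a_j(n-L_j)}n-\bar a_j\Big|\le\frac1k\qquad\text{for all }n\ge t_k.\tag{5}$$

Under η, stage $j$ consists of $M_j$ streams with lag $L_j$ and check law $\xi_j$, and all streams are independent. List their bits at time $t$, in a fixed order, as the binary digits of $X_t$.

Let $\theta=(\theta_j)$ have independent coordinates, with $\theta_j$ uniform on $\{1,\dots,M_j\}$. Define $\mu_\theta$ in the same way as η, except that stream $\theta_j$ of each stage $j$ has check law $\sigma_j$.

By Lemma 1, each $X_t$ is uniform, so its digits are a.s. recoverable. Only finitely many stages have $L_j<n$, so the densities are dyadic step functions. Lemma 1, (a) and subadditivity give the mixing bound, and hence ergodicity. This proves part 1.

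*The rate.* Let $\Lambda_{j,u}$ be the ratio $\sigma_j^{n-L_j}/\xi_j^{n-L_j}$ evaluated at the visible checks of stream $u$ of stage $j$. It is one if $n\le L_j$. By Lemma 1,
$$f_n=\prod_j\Lambda_{j,\theta_j},\qquad D(\mu_\theta^n\|\eta^n)=\sum_ja_j(n-L_j).$$
Suppose $t_k\le n<t_{k+1}$. The stages fall into four groups.

- The stages $j\le k-2$ contribute $n(\sum_{j\ge1}\bar a_j+o(1))$, by (5).
- The stages $k-1$, $2k$ and $2k+1$ contribute $o(n)$, by (c) and $\rho_j\to0$.
- The stages $k\le j<2k$ have $L_j\le t_{k-1}\le n/k$ and $n<t_{j+1}$. They contribute $n(d+o(1))$, by (b) and (4).
- The stages $j\ge2k+2$ have $L_j>n$ and contribute nothing.

Thus $D(\mu_\theta\|\eta)=d+\sum_j\bar a_j$, which proves part 2. Write $f_n=f_n'f_n''$, where $f_n'$ collects the factors with $j<k$. We have also shown that
$$E_{\mu_\theta}\log f_n''=n(d+o(1)).\tag{6}$$

*No estimator recovers $f_n''$.* We average over the parameter, as in [15]. Let $\mathbf E$ denote expectation over both θ and the data, and put
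$$\bar f_n=\prod_{j\ge k}\frac1{M_j}\sum_{u=1}^{M_j}\Lambda_{j,u}.$$
Given $\theta_1,\dots,\theta_{k-1}$, the sample has $\eta^n$-density $f_n'\bar f_n$. Therefore $\mathbf E[h_n/(f_n'\bar f_n)]\le1$.

Under $\mu_\theta$, each $\Lambda_{j,u}$ with $u\ne\theta_j$ has mean one. For $j\ge k$ with $L_j<n$, (b) gives $\Lambda_{j,\theta_j}\le\delta_jM_j$. The stages are independent, so $\mathbf E\bar f_n\le\prod_j(1+\delta_j)\le e$. By the Cauchy–Schwarz inequality,
$$\mathbf E\sqrt{h_n/f_n'}\le\sqrt e.$$
Consequently, for almost every θ,
$$\sum_{n\ge2}n^{-2}E_{\mu_\theta}\sqrt{h_n/f_n'}<\infty.\tag{7}$$
For such θ, Jensen's inequality gives $E_{\mu_\theta}\log(h_n/f_n')\le4\log n$ for large $n$. Together with (6), this proves part 3.

In the divergent case, $\bar a_j=0$ and $\log\Lambda_{j,\theta_j}=a_j(n-L_j)$ $\mu_\theta$-a.s. Hence both $\log f_n$ and $\log f_n''$ equal $n(d+o(1))$ a.s. By (7), $h_n\le n^4f_n'$ eventually, $\mu_\theta$-a.s. This proves part 4. ∎

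## VI. Examples

**Example 2 (Near the threshold).** For $\delta>0$, the rate $r(g)=g(\log 2g)^{1+\delta}$ guarantees that histogram weighting is almost surely universal. The rate $r(g)=g\log2g$, although faster than every geometric rate, admits a reference for which no estimator is.

**Example 3 (The two conclusions separate).** Take $r(g)=2^g$ and the reference of Theorem 3. Histogram weighting is almost surely universal by Theorem 1, but no estimator is universal in mean. Thus the passage from the almost sure statement to the mean statement, made in [1] through Barron's theorem, needs a hypothesis when the reference is dependent. For the reference of Example 1, both statements hold.

**Example 4 (Changing the partitions does not help).** Inequality (3) holds for any reference and any sequence of finite partitions. With Theorem 3, it shows that for each such sequence and almost every θ,
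$$\sup_i\limsup_n\frac{D_{n,i}}n\le D(\mu_\theta\|\eta)-d.$$
So the proviso of [1] fails by at least $d$. In the divergent case, all the quantized rates are zero while the true rate is $d$.

**Example 5 (The Shannon–McMillan–Breiman theorem).** In the divergent case, alter a stream only in the stages $j\in\bigcup_s[4^s,2\cdot4^s)$. The rate computation at $k=4^s$ and $k=2\cdot4^s$ shows that $\frac1n\log f_n$ has upper limit $d$ and lower limit $0$ a.s. The series condition is therefore also exact for the convergence of $\frac1n\log f_n$ in Theorem 1.

## VII. On-Line Prediction

A *predictor* is a sequence of probability kernels $\kappa_n(\cdot\mid x^{n-1})$. Its error at time $n$ is
$$\tau_n=\sup_B\big|\mu(X_n\in B\mid X^{n-1})-\kappa_n(B\mid X^{n-1})\big|.$$
This is the quantity bounded through Pinsker's inequality in [1]. The supremum matters, because the conditional mean of one fixed bounded function can be estimated without any reference [17].

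For a dependent reference, the measures $\nu_*^n$ need not be consistent in $n$. We therefore use the process $\hat\nu$ whose density with respect to η is
$$\sum_{m\ge1}\frac{h_m^*+1-\int h_m^*\,d\eta^m}{m(m+1)}.$$
Its $n$-dimensional density satisfies $\hat h_n\ge h_n^*/(n(n+1))$.

**Theorem 4.**

1. If $\eta\in\mathcal M(r)$ and $\sum1/r(g)<\infty$, the conditional laws of $\hat\nu$ satisfy $\frac1n\sum_{t\le n}\tau_t\to0$, a.s. and in mean, for every $\mu\in\mathcal E(\eta)$.
2. If $\sum1/r(g)=\infty$, take the family constructed for part 4 of Theorem 3. For every predictor there is a θ with
$$\limsup_n\frac1n\sum_{t\le n}E_{\mu_\theta}\tau_t\ge1-2^{-d/2}.$$

*Proof.* For part 1 we use the standard Hellinger martingale. Let $H_t$ be the Hellinger affinity of the two conditional laws at time $t$. Then
$$W_n=\sqrt{\hat h_n/f_n}\Big/\prod_{t\le n}H_t$$
is a nonnegative μ-martingale, so it is a.s. bounded. Since $\tau_t^2\le1-H_t^2\le-2\ln H_t$, Theorem 1 gives
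$$\sum_{t\le n}\tau_t^2\le2\ln W_n+\ln(f_n/\hat h_n)\le o(n)\quad\text{a.s.}$$
The Cauchy–Schwarz inequality and bounded convergence finish the proof of part 1.

For part 2, let $C_n(\theta)$ be the event that all checks of the selected streams visible at time $n$ are zero. With respect to $\eta(\cdot\mid X^{n-1})$, the conditional density of $X_n$ under $\mu_\theta$ is $\Gamma_n1_{C_n(\theta)}$, where the constant $\Gamma_n$ does not depend on θ.

Let $K_{j,n}$ count the streams of stage $j$ whose visible checks at time $n$ are all zero. Given $X^{n-1}$, the $\theta_j$ are independent and uniform over the $K_{j,n-1}$ surviving streams. As a function of $x_n$, the posterior mean of $1_{C_n(\theta)}$ is thus
$$w=\prod_jK_{j,n}/K_{j,n-1},$$
and the predictive density of $X_n$ is $\Gamma_nw$.

Let $v$ be the density of the absolutely continuous part of $\kappa_n$. With integrals taken against $\eta(\cdot\mid X^{n-1})$,
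$$1-\tau_n=\int\min(\Gamma_n1_{C_n(\theta)},v)\le\int\sqrt{\Gamma_nv}\,1_{C_n(\theta)}.$$
Averaging over the posterior, and applying the Cauchy–Schwarz and Jensen inequalities, we get
$$\mathbf E(1-\tau_n)\le\mathbf E\Big(\int\Gamma_nw^2\Big)^{1/2}\le\big(\mathbf E\,w(X_n)\big)^{1/2}.$$

Let $t_k\le n<t_{k+1}$ and $k\le j<2k$, and put $p=2^{-\rho_j}$. The visible checks of the unselected streams are independent, so $K_{j,n-1}-1$ is binomial with parameters $M_j-1$ and $p^{n-1-L_j}$. By (b),
$$\mathbf E\frac{K_{j,n}}{K_{j,n-1}}\le p+\mathbf E\frac1{K_{j,n-1}}\le p+\frac1{M_jp^{n-1-L_j}}\le p(1+\delta_j).$$
The stages are independent and the other factors of $w$ are at most one. By (4), $\mathbf E\,w(X_n)\le2^{-d}(1+o(1))$. Hence $\liminf\mathbf E\tau_n\ge1-2^{-d/2}$. Average over time and apply the reverse Fatou lemma in θ. ∎

## VIII. Concluding Remarks

Whenever an α- or β-mixing bound on the reference guarantees that some universal estimator exists, histogram weighting is already one. The bounds that suffice are different for almost sure and for mean redundancy.

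These results concern what a mixing bound guarantees. An individual reference that mixes slowly may still have a universal estimator, and we have not characterized such references. We have also not determined the corresponding thresholds for φ-mixing.

## Appendix: Binary Processes with Long Runs

We first prove a version of Lemma 4 with a small positive exponent.

**Lemma 6.** Suppose $\sum1/r(g)=\infty$. Let $\rho,\delta>0$, $T\in\mathbb N$ and $0<\epsilon<\min(1,\rho/2)$. There is a stationary binary law ξ with the first two properties in Lemma 4, and with
$$\xi(0^n)\ge2^{-(\rho+2\epsilon)n}\ \text{ for all }n,\qquad\limsup_n-\frac1n\log\xi(0^n)\le4\epsilon.$$

*Proof.* We define a signed sum over tilings and prove its positivity by induction, in the spirit of Shearer's work on the local lemma [14]. Let λ be the law of a bit with $\lambda(0)=2^{-\rho}$, and let $z$ be the point mass at $0$. Superscripts on λ and $z$ denote product measures.

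*Step 1: Scales.* For a power of two ℓ, let $n(\ell)$ be the least power of two that is at least $2r(2\ell)/\epsilon$. Then $n(\ell)\ge4\ell$, and $\sum_\ell\ell/n(\ell)=\infty$ by Cauchy condensation. The terms with $n(\ell)>\ell^2$ have a finite sum.

Choose $\ell_*\ge T$ so large that $3\cdot2^{-\ell_*}\le\delta$, that $n2^{n/\ell_*}\le2^{\epsilon n}$ for all $n\ge\ell_*$, and that
$$\sum_{\ell\ge\ell_*}\big(\exp(\ell2^{-\epsilon\ell/2})-1\big)\le1-2^{-\epsilon}.\tag{8}$$
List the powers of two $\ell\ge\ell_*$ with $n(\ell)\le\ell^2$ as $\ell_1<\ell_2<\cdots$. Put
$$n_j=n(\ell_j),\qquad m_j=n_j/\ell_j\in[4,\ell_j],\qquad b_j=\epsilon\ell_j/8,\qquad B_j=\sum_{l\le j}b_l/n_l.$$
The sequence $B_j$ diverges, with increments less than ε. Fix $J$ with $\rho-2\epsilon\le B_J\le\rho-\epsilon$. For $j\le J$, define
$$w_j=2^{-(\rho+\epsilon-B_j)n_j},\qquad\Delta_j=w_j\,(z^{\ell_j}-\lambda^{\ell_j})^{\otimes m_j}.$$
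Then $w_j\le2^{-2\epsilon n_j}$ and $w_J\ge2^{-3\epsilon n_J}$.

A *tile* of type $j$ is an interval of length $n_j$, divided into $m_j$ *cells* of length $\ell_j$. Summing the signed measure $\Delta_j$ over the symbols of any one cell gives zero.

Consider all partitions of $[1,n]$ into tiles and single sites. To each, attach the product measure with factor $\Delta_j$ on every tile of type $j$ and λ on every single site. Let $F_n$ be the sum of these products. It has total mass one. Define $G_n\ge0$ in the same way, with factors $w_jz^{n_j}$ and $2^{-\epsilon}\lambda$. Put $F_0=G_0=1$.

*Step 2: The negative part of a tile is small.* With $\gamma_j=(1+2^{-\epsilon\ell_j/2})^{m_j}-1$, we claim that
$$\Delta_j\ge w_jz^{n_j}-\gamma_j\,G_{n_j-1}\otimes\lambda.\tag{9}$$
Expand $\Delta_j=w_j\sum_K(-1)^{|K|}\pi_K$. Here $K$ ranges over sets of cells, and $\pi_K$ has factor λ at the sites of those cells and $z$ elsewhere. Fix $K$ with $|K|=k\ge1$.

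For each $l\le j$, divide $[1,n_j]$ into consecutive *$l$-blocks* of length $n_l$. These divisions are nested. Call a block *broken* if it meets a cell of $K$ or contains the last site, and *intact* otherwise. Place a tile of type $l$ on each intact $l$-block whose enclosing $(l+1)$-block is broken, and use single sites elsewhere. The only $j$-block is broken, so each intact $l$-block lies in exactly one tile, whose type is at least $l$.

This partition gives a term of $G_{n_j-1}\otimes\lambda$. Since $\lambda\ge2^{-\rho}z$, that term is at least $2^{-C}\pi_K$, where
$$C=(\rho+\epsilon)n_j-\rho k\ell_j-\sum_{l\le j}b_l\,\#\{\text{intact }l\text{-blocks}\}.$$
There are at most $k(\ell_j/n_l+2)$ broken $l$-blocks, and $\sum_{l\le j}b_l\le\epsilon\ell_j/4$. Therefore
$$\begin{aligned}C+\log w_j&=-\rho k\ell_j+\sum_{l\le j}b_l\,\#\{\text{broken }l\text{-blocks}\}\\&\le k\ell_j(-\rho+B_j+\epsilon/2)\le-k\epsilon\ell_j/2.\end{aligned}$$
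So $w_j\pi_K\le2^{-k\epsilon\ell_j/2}\,G_{n_j-1}\otimes\lambda$. Summing over nonempty $K$ proves (9).

*Step 3: Positivity.* We show by induction that
$$F_n\ge F_{n-1}\otimes2^{-\epsilon}\lambda+\sum_{j:\,n_j\le n}F_{n-n_j}\otimes w_jz^{n_j}.\tag{10}$$
Assume this for lengths less than $n$. Then those $F_u$ are nonnegative, and iterating (10) gives
$$F_{u+v}\ge F_u\otimes G_v\tag{11}$$
for $u+v<n$. Splitting off the last piece of a partition, we have
$$F_n=F_{n-1}\otimes\lambda+\sum_{j:\,n_j\le n}F_{n-n_j}\otimes\Delta_j.$$
By (9) and (11), the $j$-th summand is at least $F_{n-n_j}\otimes w_jz^{n_j}-\gamma_jF_{n-1}\otimes\lambda$. By (8), $\sum_j\gamma_j\le1-2^{-\epsilon}$. This proves (10). Hence every $F_n$ is a probability measure, and (11) always holds.

*Step 4: The stationary law.* For an interval $V$, let $F_V$ be the translate of $F_{|V|}$. Consider its marginal on a subinterval $W$ of length $n$. A partition contributes only if every cell of every tile meets $W$. Such a tile has $\ell_j<n$, and protrudes from $W$ by fewer than $n$ sites on each side.

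The marginal is therefore the same for all $V$ extending $W$ by at least $n$ sites on each side. These marginals are consistent and translation invariant, so they define a stationary law ξ. For $n\le T$ no tile contributes, and $\xi^n=\lambda^n$.

By (11), $F_{3n}\ge F_n\otimes G_n\otimes G_n$. The mass of $G_n$ is at least $2^{-\epsilon n}$, so $\xi(0^n)\ge2^{-\epsilon n}G_n(0^n)$. Using only single sites gives $G_n(0^n)\ge2^{-(\rho+\epsilon)n}$. Using as many tiles of type $J$ as possible gives $G_n(0^n)\ge2^{-3\epsilon n-(\rho+\epsilon)n_J}$. Both bounds on $\xi(0^n)$ follow.

*Step 5: Mixing.* Let $g\ge2$ and $u=\lfloor g/2\rfloor$. Cut a large interval $V$ between $u$ and $u+1$, into $V_-$ and $V_+$. Then $F_V-F_{V_-}\otimes F_{V_+}$ is a sum over the tiles crossing the cut. Each term is $\Delta_j$ tensored with two probability measures.

Now sum over the symbols at sites $1,\dots,g-1$. If $2\ell_j\le g$, the cell containing $u$ lies among these sites, and the term vanishes. The remaining terms have total norm at most
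$$\sum_{j:\,2\ell_j>g}n_j2^{m_j}w_j\le\sum_{j:\,2\ell_j>g}2^{-\epsilon n_j}\le\sum_{j:\,2\ell_j>g}2^{-2r(2\ell_j)}\le2^{-r(g)-\ell_*}.$$
The last step uses $r(2\ell_j)\ge\max(r(g),2\ell_j)$. Thus the joint law of any finite past and future windows is within this distance of a product probability. Hence $\beta_\xi(g)\le3\cdot2^{-\ell_*}2^{-r(g)}\le\delta2^{-r(g)}$. ∎

*Proof of Lemma 4.* Put $\rho_1=3\rho/2$. Choose $\rho_2,\rho_3,\ldots\in(0,\infty)$ with
$$\prod_{s\ge1}(1-2^{-\rho_s})=1-2^{-\rho}.$$
Take independent processes $S^{(s)}$ from Lemma 6 with parameters $(\rho_s,\delta2^{-s},T,\epsilon_s)$, where $\epsilon_1\le\rho/4$ and $\epsilon_s\to0$. Let ξ be the law of $S_t=\min_sS_t^{(s)}$.

Subadditivity gives the mixing bound, and $T$ consecutive symbols are independent with the required marginal. A zero run in any $S^{(s)}$ is a zero run in $S$. Taking $s=1$ gives $\xi(0^n)\ge2^{-2\rho n}$, and letting $s\to\infty$ gives $\frac1n\log\xi(0^n)\to0$. ∎
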